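# Optimal Reconfigurable Intelligent Surface Configuration: Sharp Sample Thresholds for Blind Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind beamforming configures a reconfigurable intelligent surface (RIS) from received power alone. For a binary RIS with $N$ elements, Dinh-Van, Tran and Higgins obtained an $\varepsilon$-optimal configuration from $O(N\log N\log(N/\varepsilon))$ random probes, under an incoherence assumption and for a bounded condition number. We determine the sample complexity in their measurement model, including its leading constant. First, $2N+o(N)$ independent uniform probes determine the exact optimum of every channel, whereas $2\alpha N$ such probes, with $\alpha<1$, cannot guarantee more than a fraction $\alpha+o(1)$ of the optimal signal-to-noise ratio (SNR). Second, a nonadaptive design with $2N+O(\log N)$ probes yields the exact optimum of every channel in $O(N\log N)$ arithmetic operations, at any fixed confidence. No nonadaptive design can do this with $2N-2$ probes. Third, if no single path dominates the channel, one round of feedback halves the count: $N+o(N)$ probes attain a $1-o(1)$ fraction of the optimal SNR. This count is asymptotically the least possible, even for a receiver that also measures phase.

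## I. Introduction

An RIS strengthens a wireless link by making many weak reflections add coherently. The best configuration depends on one complex coefficient per element, and commodity receivers usually report only received signal strength (RSS). A blind beamforming scheme therefore tries a list of configurations, called *probes*, and chooses its final configuration from the reported powers. Probes consume air time, so their number is the main cost.

The BORN algorithm of Dinh-Van, Tran and Higgins [1] gives a finite-sample optimality guarantee for the binary RIS. It fits a low-rank quadratic model $(M_\star,w_\star)$ to noiseless measurements at independent uniform probes, and then maximizes the fit. The main theorem of [1] bounds the SNR gap by $\varepsilon$, with probability $1-\eta$, using

$$
O\!\left(\chi^2N\log\frac N\eta\,\log\frac{N(\|M_\star\|_2+\|w_\star\|_2)}{\varepsilon}\right)\ \text{probes},\qquad \chi=\frac{\|M_\star\|_2+\|w_\star\|_2}{\sigma_r(M_\star)}. \tag{1}
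$$

Here $\sigma_r$ is the least nonzero singular value. That theorem assumes that the error matrix of every iterate is incoherent, and it has no converse.

Since the channel has about $2N$ real parameters, two questions arise. Is one measurement per parameter enough for every channel? Can a good configuration be found with fewer measurements than parameters?

### A. Contributions

- **A sharp threshold for independent probes (Theorem 1).** With the probes of [1], $2N+O(N/\log N+\log(1/\eta))$ measurements determine the exact optimum. No assumption on the channel is needed. Below $(2-o(1))N$ probes, every decoder loses a constant fraction of the SNR on some channel.
- **A fast algorithm at the threshold (Theorem 2).** We introduce BEAT (**B**lind **E**xact be**A**mforming by **T**rilateration). For fixed $\eta$ it uses $2N+O(\log N)$ nonadaptive probes and $O(N\log N)$ operations, and it returns the exact optimum of any channel. For $\eta<1/4$, every nonadaptive scheme needs at least $2N-1$ probes.
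- **Half as many probes with feedback (Theorem 3).** If no path dominates, a two-round scheme is asymptotically optimal with $N+o(N)$ probes. Neither more rounds nor phase measurements can reduce the leading constant.

| Scheme | Probes (fixed $\eta$) | Channels | Output | Converse |
|---|---|---|---|---|
| BORN [1] | (1) | incoherent iterates | gap $\le\varepsilon$ | none |
| Independent probes | $2N+O(N/\log N)$ | all | exact | $(2-o(1))N$ |
| BEAT | $2N+O(\log N)$ | all | exact | $2N-1$ |
| Two rounds | $N+o(N)$ | no dominant path | ratio $1-o(1)$ | $(1-o(1))N$ |

Like the theorem of [1], these results concern noiseless measurements. We do not claim that the decoder for independent probes runs in polynomial time. The other two decoders run in nearly linear time.

### B. Related Works

RFocus [2] and the conditional sample mean method [3] set each element by voting or averaging. The guarantee in [3] uses on the order of $N^2\log^3N$ samples. Work after [1] includes least-squares phase estimation [4], gradient sampling [5], and a learned far-field model [6].

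The closest scheme to BEAT is that of Maleki and Jafarkhani [7]. It perturbs each element by $\pi$ and by $\pi/2$, so a sweep takes $2N+1$ measurements, and it is asymptotically optimal for continuous phases under cascaded Rayleigh fading. Such elementwise probing goes back to power-only array calibration [8]. A binary surface cannot apply the quarter turn. BEAT uses two random reference configurations instead, and corrects the ambiguities that result. We are not aware of earlier matching upper and lower bounds for binary blind beamforming.

The sensing problem is a form of phase retrieval. Krahmer and Liu [9] and Krahmer and Stöger [10] recover sufficiently flat signals from $O(N)$ subgaussian measurements. Their results do not cover complex signals with real sign probes. Evans and Lai [11] show that $4n-6$ generic real vectors determine every vector of $\mathbb C^n$, $n\ge4$, up to phase and conjugation. Gesmundo, Grosdos and Uschmajew [12] identify a fixed point of a $d$-dimensional variety from $d+1$ generic measurements drawn from another variety. Genericity is not available on the finite cube, and Theorem 1 replaces it with anti-concentration.

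Several of our techniques have precedents. Separating spread coefficient patterns from structured ones is standard in random matrix singularity [13], and we use the inequalities of [14], [15]. Isolating exceptional coordinates by hashing comes from sketching [16]. The proof of the bound $2N-1$ adapts the leading-monomial method for algebraic decision trees [17], [18] to queries that return real values. Solving a random subproblem and then placing the remaining variables greedily follows approximation schemes for dense problems [19].

*Outline.* Section II gives the model and Section III introduces the schemes. Sections IV and V describe sensing and optimization. Section VI states the guarantees, and the Appendix proves them.

*Notations.* We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle a,b\rangle=\mathrm{Re}(\bar ab)$. The vector $x^{(k)}$ is $x$ with entry $k$ negated, and $p|_B$ is $p$ with the entries outside $B$ set to zero. We write $[K]=\{1,\dots,K\}$. Logarithms are natural and $C$ denotes an absolute constant. Throughout, $N\ge2$ and $0<\eta\le1/2$.

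## II. System Model and Problem Formulation

### A. Signal Model

Let $h_0\in\mathbb C$ be the background channel and $h_1,\dots,h_N\in\mathbb C$ the cascaded channels, scaled to absorb the transmit and noise powers. Put $n=N+1$. For real vectors $p$ and configurations $x\in\{\pm1\}^n$, both indexed by $0,\dots,N$, define

$$z_h(p)=\sum_{k=0}^Np_kh_k,\qquad s(x)=|z_h(x)|^2.$$

A physical configuration has $x_0=1$, and $s(x)$ is its SNR. Since $s(-x)=s(x)$, we may treat $x_0$ as free.

Let $s_\star=\max_xs(x)$ and $\phi(u)=\sum_k|\langle h_k,u\rangle|$. Then

$$\sqrt{s_\star}=\max_{|u|=1}\phi(u)\ \ge\ \max\Big\{\|h\|_2,\ \tfrac2\pi\|h\|_1\Big\}. \tag{2}$$

The two lower bounds follow by averaging $s$ over $x$ and $\phi$ over $u$.

For $h\ne0$, put $\kappa(h)=\|h\|_2/\|h\|_1$. This ratio tends to zero exactly when $\max_k|h_k|/\|h\|_1$ does, which is what we mean by having no dominant path.

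### B. Problem Formulation

The channel is fixed and unknown. A scheme chooses $m$ probes, possibly at random, observes $s$ at each, and outputs a configuration $\hat x$. It is *nonadaptive* if it chooses all probes before seeing any measurement.

Our schemes do not use the baseline measurement $|h_0|^2$ available in [1]. Our lower bounds hold even if $h_0$ is revealed. Running times count real arithmetic operations, comparisons and square roots.

## III. The Proposed Blind Beamforming Algorithms

For independent uniform probes we use *consistent decoding*: find any channel that reproduces the measurements, and output an optimal configuration for it. Real quantifier elimination [20] makes this a finite computation.

BEAT is also nonadaptive, but its probes are correlated so that decoding is fast. It follows the division into stages used in [1].

> **BEAT protocol**
>
> *Stage 0.* Measure the probes of Section IV-A.
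>
> *Stage 1.* Reconstruct the function $s$ by Algorithm 1.
>
> *Stage 2.* Maximize the reconstruction as in Section V-A.

The two-round scheme BEAT-2 runs BEAT on a small random part of the surface and then spends one probe on each other element. It is given in Section V-B.

## IV. Stage 1: Sensing

### A. Probes

Let $p,p'\in\{0,\pm1\}^n$ have disjoint supports, and let $o$ be the indicator of the remaining coordinates. Expanding the squares gives

$$\sum_{a,b=\pm1}ab\;s(o+ap+bp')=8\langle z_h(p),z_h(p')\rangle. \tag{3}$$

By binary expansion, the same inner product for disjointly supported integer vectors with $b_1$-bit and $b_2$-bit entries costs at most $4b_1b_2$ probes.

Set $K=\lceil100/\eta\rceil$ and $L=2K^2+6$. Assign each index $k$ to a uniform bucket among $B_1,\dots,B_K$, and give it a uniform weight $\xi_k\in[K]$. Draw uniform $x,x'\in\{\pm1\}^n$. All these choices are independent. Put $w_j=z_h(\xi|_{B_j})$. Let $\mathcal P$ be the list

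$$x,\quad x',\quad \xi,\quad \xi^+=\big((k+1)\xi_k\big)_k,\quad \big((k+1)^e\big)_k\ \ (0\le e<2L).$$

BEAT uses three groups of probes.

1. *Flips:* $x$, $x'$, and all $x^{(k)}$ and $x'^{(k)}$.
2. *Sketches:* the probes that give $Y(p,i,j)=\langle z_h(p|_{B_i}),w_j\rangle$ through (3), for all $p\in\mathcal P$ and $i\ne j$.
3. *Checks:* $T=\lceil\log_{4/3}(2K^7)\rceil$ fresh independent uniform configurations.

There are $O(K^4)$ sketch values, each costing $O(K^2\log N\log K)$ probes. The total is therefore

$$2N+O(\eta^{-7}\log N). \tag{4}$$

### B. Channel Decomposition

Identity (3) gives inner products of disjoint sums, but it does not give their lengths. Three disjoint bases of a subspace supply the lengths. Every channel has such bases once a few elements are set aside.

**Proposition 1.** *For every channel there are a real subspace $W\subseteq\mathbb R^2$ and a set $A$ of at most six indices with the following properties. Every $h_k$ with $k\notin A$ lies in $W$, and three disjoint index sets outside $A$ each give a basis of $W$.*

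*Proof.* Successively let $J_t$ index a basis, chosen from the remaining elements, of $W_t=\mathrm{span}\{h_k:k\notin J_1\cup\dots\cup J_{t-1}\}$. These spaces are nested. Take the first $t$ with $W_t=W_{t+1}=W_{t+2}$, and put $W=W_t$ and $A=J_1\cup\dots\cup J_{t-1}$. Each dimension occurs at most twice before $t$, so $|A|\le2+2+1+1$. ∎

Write $h_k=g_k+r_k$ with $g_k\in W$ and $r_k\perp W$. Then $r$ is supported on $A$, and for a constant $c$,

$$s(y)=|z_g(y)|^2+2\sum_{k<l,\ k,l\in A}\langle r_k,r_l\rangle y_ky_l+c\qquad\text{for all }y\in\{\pm1\}^n. \tag{5}$$

### C. Sensing Algorithm

The decoder does not know $W$ or $A$, so it guesses which buckets contain the three bases. A *guess* is a number $\rho\in\{0,1,2\}$ together with disjoint $\rho$-element sets $I_1,I_2,I_3\subseteq[K]$. It is *correct* if $(w_j)_{j\in I_a}$ is a basis of $W$ for $a=1,2,3$. There are at most $2K^6$ guesses.

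> **Algorithm 1.** Run Steps 1–4 for every guess, as if it were correct. Discard the guess if a step is undefined or Step 4 produces more than six indices.
>
> 1. *Calibrate.* Let $G_{ab}=(\langle w_i,w_j\rangle)_{i\in I_a,j\in I_b}$, which is measured for $a\ne b$. Factor $G_{12}G_{32}^{-1}G_{31}=E_1^\top E_1$ with $E_1$ square, and set $E_2=E_1^{-\top}G_{12}$. Take the columns of $E_a$ as the coordinates of $(w_j)_{j\in I_a}$. For each $p\in\mathcal P$ and $i\in[K]$, choose $a\in\{1,2\}$ with $i\notin I_a$, and compute $z_g(p|_{B_i})$ from its inner products $Y(p,i,j)$, $j\in I_a$. Sum over $i$ to obtain $z_g(p)$. If $\rho=0$, all these vectors are zero.
>
> 2. *Trilaterate.* For each $k$, consider the two circles of points $\gamma\in\mathbb R^2$ given by
> $$|z_g(y)-2y_k\gamma|^2-|z_g(y)|^2=s(y^{(k)})-s(y),\qquad y=x,\,x'. \tag{6}$$
> If they have distinct centers and meet, let $\tilde g_k$ be an intersection point of least norm. Otherwise set $\tilde g_k=0$.
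>
> 3. *Correct.* Assuming that $g-\tilde g$ has at most $L$ nonzero entries, recover it by Prony's method from the known sums $\sum_k(k+1)^e(g_k-\tilde g_k)$, $0\le e<2L$.
>
> 4. *Restore the exceptional terms.* Put $R(p,i,j)=Y(p,i,j)-\langle z_g(p|_{B_i}),z_g(\xi|_{B_j})\rangle$. Whenever $R(\xi,i,j)\ne0$, set
> $$k+1=\frac{R(\xi^+,i,j)}{R(\xi,i,j)},\qquad l+1=\frac{R(\xi^+,j,i)}{R(\xi,j,i)},\qquad\langle r_k,r_l\rangle=\frac{R(\xi,i,j)}{\xi_k\xi_l}.$$
> Form the candidate (5) from these terms, choosing $c$ to match $s(x)$.
>
> Return any candidate that agrees with all the check probes.

## V. Stage 2: Optimization

### A. One Round

For known planar vectors, an optimal signing is found in $O(N\log N)$ operations by rotating $u$ in (2) and recording the sign changes [1, Algorithm 2]. To maximize (5), enumerate the at most $2^6$ signings of the exceptional indices. For each signing the last two terms of (5) are constant, so merge the exceptional elements into one vector and apply this sweep to $g$.

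### B. Two Rounds

> **Algorithm 2 (BEAT-2)**, with parameter $\beta\in(0,1)$.
>
> 1. Put each index in a set $S$ independently with probability $\beta$. If $|S|>2\beta n+\log(3/\eta)$, stop with an arbitrary output. Give the indices outside $S$ independent uniform signs $\sigma_k$.
> 2. *Round one.* Run BEAT, with failure probability $\eta/3$, on the elements in $S$ with background channel $w=\sum_{k\notin S}\sigma_kh_k$. If $|S|\le1$, use exhaustive search instead. Let $x$ be the resulting configuration of the whole surface.
> 3. *Round two.* Measure $s(x)$ and $s(x^{(k)})$ for all $k\notin S$. Obtain $\hat x$ from $x$ by negating every entry $k\notin S$ with $s(x^{(k)})>s(x)$.

Round one builds a strong reference signal in a nearly optimal direction. Round two then needs only the component of each $h_k$ along that direction, which is one real number instead of two.

## VI. Theoretical Analysis

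### A. Main Results

**Theorem 1 (Threshold for independent probes).** *Let the $m$ probes be independent and uniform.*

*(a) Suppose that*
$$m\ge2N+C\Big(\frac N{\log N}+\log\frac1\eta\Big).$$
*Then, for every channel, consistent decoding gives $s(\hat x)=s_\star$ with probability at least $1-\eta$.*

*(b) Fix $\alpha\in(0,1)$ and $\delta>0$, and suppose that $m\le2\alpha N$. For every decoder there is a channel with $\kappa(h)\le2N^{-1/4}$ on which $s(\hat x)\le(\alpha+\delta)s_\star$ with probability $1-o(1)$ as $N\to\infty$.*

*Proof.* See Appendices A and B.

**Theorem 2 (Optimal nonadaptive probing).**

*(a) For every channel, BEAT gives $s(\hat x)=s_\star$ with probability at least $1-\eta$. It uses $2N+O(\eta^{-7}\log N)$ probes and $\eta^{-O(1)}N\log N$ operations.*

*(b) Let $\varepsilon\ge0$ and $\eta<1/4$. If a nonadaptive scheme achieves $s_\star-s(\hat x)\le\varepsilon$ with probability at least $1-\eta$ on every channel, then $m\ge2N-1$.*

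*Proof.* See Appendices C and D.

**Theorem 3 (Threshold with feedback).**

*(a) BEAT-2 uses at most $(1+2\beta)N+O(\eta^{-7}\log N)$ probes and $\eta^{-O(1)}N\log N$ operations. For every $h\ne0$, with probability at least $1-\eta$,*
$$s(\hat x)\ge\Big(1-\frac{C\kappa(h)\sqrt{\log(3/\eta)}}\beta\Big)s_\star.$$

*(b) For each $\alpha\in(0,1)$ there is $c(\alpha)>0$ with the following property. Let $h_0,\dots,h_N$ be independent standard Gaussian vectors in $\mathbb R^2$. Every adaptive scheme with $m\le\alpha N$ probes has $s(\hat x)\le(1-c(\alpha))s_\star$ with probability $1-o(1)$. This holds even if each probe $x$ reveals the complex number $z_h(x)$.*

*Proof.* See Appendix E.

**Remark 1 (On the value of feedback).** Consider the channels with $\kappa(h)\le2N^{-1/4}$. This class contains the channels of Theorem 1(b) and, with high probability, those of Theorem 3(b). With $\beta=\eta=N^{-1/8}$, BEAT-2 attains the ratio $1-o(1)$ on the whole class from $N+o(N)$ probes. The same number of independent probes cannot guarantee a ratio above $1/2+o(1)$.

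**Remark 2 (On precision).** The dependence on $\eta$ in Theorem 2 is not optimized, and the constant in (4) is large. Step 3 of Algorithm 1 is ill-conditioned, and we make no claim about its stability under noise. All three lower bounds remain valid when channel-independent noise is added, since a decoder could simulate that noise.

### B. Supporting Analysis

Theorem 1(a) rests on identifying the function $s$, which is possible even when the channel itself is not identifiable.

**Lemma 1 (Identification).** *Fix $h$ and draw $m$ independent uniform probes. If $n$ exceeds an absolute constant and $m\ge2n$, then with probability at least*
$$1-16^nn^{-(m-2n)/40}-(7/8)^{m/2},$$
*every channel that reproduces the measurements has the same SNR as $h$ at all configurations.*

Theorem 2(a) uses the next two lemmas.

**Lemma 2 (Calibration).** *With probability at least $1-72/K$, no bucket contains two indices of $A$ and some guess is correct.*

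**Lemma 3 (Trilateration).** *Suppose that Step 2 is run with the true values $z_g(x)$ and $z_g(x')$. With probability at least $1-8/K$ over $x$ and $x'$, at most $L$ indices have $\tilde g_k\ne g_k$.*

A dimension count does not prove Theorem 2(b), because the scheme has to output only $N$ bits. We show instead that fewer than $d$ polynomial measurements hide some of the *signs* of $d$ real numbers, when their scales are widely separated.

**Lemma 4 (Hidden signs).** *Let $F:\mathbb R^d\to\mathbb R^m$ be a polynomial map with $m<d$. Let $\omega_1,\dots,\omega_d>0$ be linearly independent over $\mathbb Q$. For $t>0$ and $\sigma\in\{\pm1\}^d$, put $u^\sigma=(\sigma_it^{\omega_i}v_i)_{i\le d}$, where $v$ is uniform on $[1,2]^d$. There is $\epsilon\in\{\pm1\}^d\setminus\{\mathbf 1\}$ such that, for every $\sigma$, the total variation distance between the laws of $F(u^\sigma)$ and $F(u^{\epsilon\sigma})$ tends to zero as $t\to0$.*

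## VII. Conclusion

For a binary RIS with noiseless power measurements, the nonadaptive sample complexity of exact optimization lies between $2N-1$ and $2N+O(\log N)$ at any fixed failure probability below $1/4$. Independent probes achieve the same leading constant. When no path dominates, feedback reduces the cost of near-optimal configuration to $N+o(N)$ probes, which a coherent receiver would also need.

Three questions remain open. We do not know whether $2N+o(N)$ independent probes can be decoded in polynomial time, what the adaptive threshold is in the presence of a dominant path, or how the constants change under noise.

## Appendix

Notation introduced within a proof is local to that proof. We use three facts about a uniform $x\in\{\pm1\}^n$.

**(F1)** A nonzero multilinear polynomial of degree at most two is nonzero at $x$ with probability at least $1/4$. To see this, fix all variables outside one monomial of top degree.

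**(F2)** [15] If at least $\ell$ of the real numbers $c_k$ satisfy $|c_k|\ge\theta>0$, then $\sum_kc_kx_k$ lies in any given half-open interval of length $2\theta$ with probability at most $\ell^{-1/2}$.

**(F3)** [14, Theorem 1.6] If a multilinear quadratic $f$ has nonzero coefficients on $q\ge2$ pairwise disjoint monomials of degree two, then $\Pr(f(x)=0)\le C_0q^{-1/10}$ for an absolute constant $C_0$. This extends to complex coefficients by taking the real part of a generic complex multiple of $f$.

### A. Proofs of Lemma 1 and Theorem 1(a)

Allow a competing channel $g$ to have entries $g_k\in\mathbb C^2$, so that true channels are the real points of $\mathbb C^{2n}$. With the bilinear dot product, define

$$f_g(x)=\sum_{k,l}\big(g_k\cdot g_l-\langle h_k,h_l\rangle\big)x_kx_l.$$

A real $g$ reproduces the measurement at $x$ exactly when $f_g(x)=0$.

Put $q=\lceil n^{1/3}\rceil$. Join $k\ne l$ by an edge if $g_k\cdot g_l\ne\langle h_k,h_l\rangle$, and let $U$ be the set of $g$ whose graph has a matching of size $q$. By (F3), each $g\in U$ satisfies $\Pr(f_g(x)=0)\le p$, where $p=C_0q^{-1/10}$. For large $n$ we have $2p\le n^{-1/40}$.

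**Step 1: competitors in $U$.** We maintain a list $\mathcal F_t$ of irreducible subvarieties of $\mathbb C^{2n}$. Each member meets $U$, and together they cover the points of $U$ that are consistent with the first $t$ probes. If $U$ is empty there is nothing to prove. Otherwise start with $\mathcal F_0=\{\mathbb C^{2n}\}$.

At the next probe $x$, treat each $Z\in\mathcal F_t$ as follows.

- If $g\mapsto f_g(x)$ vanishes identically on $Z$, keep $Z$. A point of $Z\cap U$ can be fixed before $x$ is drawn, so this has conditional probability at most $p$.
- Otherwise, replace $Z$ by those irreducible components of $Z\cap\{g:f_g(x)=0\}$ that meet $U$. Their dimensions are at most $\dim Z-1$. Their degrees sum to at most $2\deg Z$, by Bézout's inequality [21].

Define
$$\Phi_t=\sum_{Z\in\mathcal F_t}\deg Z\,(2/p)^{\dim Z}.$$
In the second case the contribution of $Z$ is multiplied by at most $p$. Hence $\mathbb E\Phi_{t+1}\le2p\,\mathbb E\Phi_t$. A nonempty list has $\Phi_t\ge1$, so

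$$\Pr(\mathcal F_m\ne\emptyset)\le(2/p)^{2n}(2p)^m=16^n(2p)^{m-2n}\le16^nn^{-(m-2n)/40}.$$

**Step 2: real competitors outside $U$.** Let $g\notin U$ be real, and let $S_0$ be the vertex set of a maximal matching in its graph. Then $|S_0|\le2q-2$, and $\langle g_k,g_l\rangle=\langle h_k,h_l\rangle$ for distinct $k,l\notin S_0$.

Choose a set $J$ outside $S_0$ that indexes a basis of $V=\mathrm{span}\{g_k:k\notin S_0\}$. Define a linear map $\Lambda:\mathbb R^2\to V$ by $\langle\Lambda v,g_j\rangle=\langle v,h_j\rangle$ for $j\in J$. For $k$ outside $S=S_0\cup J$, the vectors $g_k$ and $\Lambda h_k$ lie in $V$ and have the same inner products with this basis. They are therefore equal, and

$$z_g(x)=\Lambda z_h(x)+\sum_{k\in S}x_k(g_k-\Lambda h_k).$$

Thus $f_g$ belongs to the space $\mathcal L_S$ of functions on the cube that are quadratic forms in $(x_k)_{k\in S}$ and the two coordinates of $z_h(x)$. This space depends only on $S$ and $h$. Since $|S|\le2q$, its dimension is at most $(2q+2)^2$.

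Let $d_t$ be the dimension of the subspace of $\mathcal L_S$ that vanishes at the first $t$ probes. By (F1), a positive $d_t$ decreases at the next probe with conditional probability at least $1/4$. The expectation of $2^{d_t}\mathbf 1_{\{d_t>0\}}$ therefore contracts by a factor $7/8$ at each probe, which gives

$$\Pr(d_m>0)\le2^{\dim\mathcal L_S}(7/8)^m. \tag{7}$$

There are at most $(n+1)^{2q}$ choices of $S$. The union bound gives $e^{O(n^{2/3})}(7/8)^m$, which is at most $(7/8)^{m/2}$ for large $n$. Outside the two exceptional events, every consistent real $g$ has $f_g\equiv0$ on the cube. This proves Lemma 1.

For large $n$, the hypothesis of Theorem 1(a) makes both error terms at most $\eta/2$. For bounded $n$, apply (7) with $S$ the set of all indices and enlarge $C$. ∎

### B. Proof of Theorem 1(b)

We may assume that $m=\lfloor2\alpha N\rfloor$, and we condition on the decoder's randomness. Put $d=N-1$ and $R=N^{3/4}$. Consider the random channel

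$$h_0=\tfrac R2(1+\mathrm i),\qquad h_1=\tfrac R2(1-\mathrm i),\qquad h_k=a_k+\mathrm ib_k\quad(2\le k\le N),$$

where $u=(a,b)$ has the standard Gaussian law $\mu$ on $\mathbb R^{2d}$. Normalize $x_0=1$ and let $\zeta(u,x)=\sum_{k\ge2}x_kh_k$. Then

$$\frac{s(x)-R^2}{2R}=\frac{|\zeta(u,x)|^2}{2R}+\begin{cases}\sum_{k\ge2}x_ka_k,&x_1=1,\\ \sum_{k\ge2}x_kb_k,&x_1=-1.\end{cases}$$

The data are therefore equivalent to $Mu+q(u)$. Here $q$ collects the quadratic terms, $M=\mathrm{diag}(X_+,X_-)$, and $X_\pm$ is the sign matrix formed by coordinates $2,\dots,N$ of the probes with $x_1=\pm1$.

With probability $1-o(1)$, each $X_\pm$ has $(\alpha+o(1))d$ rows, and by the Bai–Yin theorem [22] its extreme singular values are $(1\pm\sqrt\alpha+o(1))\sqrt d$. Fix such probes.

**Step 1: removing the nonlinearity.** Let $\Omega$ be the convex set of $u$ with $\|u\|_2\le2\sqrt N$ and $|\zeta(u,x)|\le\sqrt N\log N$ at every probe. Gaussian tail bounds give $\mu(\Omega)=1-o(1)$.

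On $\Omega$, each coordinate of $q$ changes by at most $N^{-1/4}\log N$ times the change in the corresponding $\zeta$. The linear map from $u$ to the vector of all these $\zeta$ has norm $O(\sqrt N)$, and the pseudoinverse $M^+$ has norm $O(N^{-1/2})$. Hence $M^+q$ is $\lambda$-Lipschitz on $\Omega$, with $\lambda=O(N^{-1/4}\log N)$, and it vanishes at $0$.

Put $\Psi(u)=u+M^+q(u)$. Since $MM^+=I$, the data equal $M\Psi(u)$. On $\Omega$, the map $\Psi$ is injective, satisfies $\|\Psi(u)-u\|_2\le2\lambda\sqrt N$, and has Jacobian determinant at least $(1-\lambda)^{2d}$. The Gaussian densities at $u$ and $\Psi(u)$ differ by a factor $e^{O(\lambda N)}$. Changing variables gives, for every Borel set $E$,

$$\Pr\big(u\in\Omega,\ \Psi(u)\in E\big)\le e^{o(N)}\mu(E). \tag{8}$$

**Step 2: the linear problem.** Regard $\hat x$ as a function of the data. Fix $\delta'>0$ and let
$$E=\big\{u:\ |\zeta(u,\hat x(Mu))|>(\sqrt{2\alpha/\pi}+\delta')N\big\}.$$
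We claim that $\mu(E)\le e^{-cN}$ for large $N$, with $c=c(\alpha,\delta')>0$.

Let $\Pi_\pm$ be the projector onto the row space of $X_\pm$. The vectors $(I-\Pi_+)a$ and $(I-\Pi_-)b$ are independent of $\hat x(Mu)$. Given $\hat x$, their contribution to $\zeta$ has centered Gaussian coordinates of variance at most $d$. It exceeds $\delta'N/2$ with exponentially small probability.

The remaining contribution has modulus at most
$$\frac1{\cos(\pi/J)}\max_\vartheta\big\|\cos\vartheta\,\Pi_+a+\sin\vartheta\,\Pi_-b\big\|_1,$$
where $\vartheta$ ranges over $J$ equally spaced angles. For each $\vartheta$, the vector inside the norm is centered Gaussian with total variance $(\alpha+o(1))d$. By Cauchy–Schwarz, its expected $\ell_1$ norm is at most $(\sqrt{2\alpha/\pi}+o(1))d$. This norm is a $\sqrt d$-Lipschitz function of $u$. Gaussian concentration [23], with $J$ a large constant, proves the claim.

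**Step 3: conclusion.** By (8), with probability $1-o(1)$ we have $u\in\Omega$ and $\Psi(u)\notin E$. In that case

$$\sqrt{s(\hat x)}\le R+|\zeta(\Psi(u),\hat x)|+\sqrt d\,\|\Psi(u)-u\|_2\le\big(\sqrt{2\alpha/\pi}+\delta'+o(1)\big)N.$$

By the law of large numbers, with probability $1-o(1)$ we also have $\sqrt{s_\star}\ge\|a\|_1=(\sqrt{2/\pi}+o(1))N$ and $\kappa(h)\le2N^{-1/4}$. Choose $\delta'$ small in terms of $\delta$. Averaging over $u$ then yields a fixed channel with the stated properties. ∎

### C. Proofs of Lemmas 2 and 3 and Theorem 2(a)

*Proof of Lemma 2.* The set $A$ and the three bases of Proposition 1 contain at most $12$ indices. These fall in distinct buckets except with probability at most $\binom{12}2/K=66/K$.

Suppose that they do, and let $I_a$ index the buckets that meet the $a$-th basis. These buckets avoid $A$, so their sums $w_j$ lie in $W$. The determinant of $(w_j)_{j\in I_a}$, taken in $W$, is a polynomial of degree at most two in $\xi$. It is nonzero, because the product of the weights of the basis indices has a nonzero coefficient. By the Schwartz–Zippel lemma it vanishes with probability at most $2/K$. A union bound over $a=1,2,3$ finishes the proof. ∎

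*Proof of Lemma 3.* For $k\notin A$ we have $h_k=g_k\in W$, so
$$s(y^{(k)})-s(y)=4|g_k|^2-4y_k\langle z_g(y),g_k\rangle.$$
Hence $g_k$ lies on both circles in (6). Define

$$S=\{k:x_k=x'_k\},\qquad u=\sum_{k\in S}x_kg_k,\qquad v=\sum_{k\notin S}x_kg_k.$$

For $k\in S$ the centers of the circles are $x_k(u\pm v)/2$. We bound the probability of more than $K^2$ errors in $S\setminus A$.

*The case $v=0$.* Here $\tilde g$ vanishes on $S$, so errors occur only at nonzero entries of $g$. If there are more than $K^2$ such entries, project onto a direction orthogonal to none of them, condition on $x$, and apply (F2) to $x'$. This gives $\Pr(v=0)=\Pr(z_g(x')=z_g(x))\le1/K$.

*The case $v\ne0$.* Condition on $S$ and on the entries of $x$ outside $S$. The entries inside $S$ remain independent and uniform. Let $\nu$ be a unit normal to $v$ and put $c_k=\langle g_k,\nu\rangle$.

For $k\in S\setminus A$, the circles meet in $g_k$ and its reflection in the line through their centers. The two points have the same component along $v$. Their components along $\nu$ are $c_k$ and $x_k\langle u,\nu\rangle-c_k$. The least-norm rule therefore returns $g_k$ whenever $c_k=0$ or $2|c_k|<|\langle u,\nu\rangle|$.

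If fewer than $K^2$ of the $c_k$ with $k\in S$ are nonzero, there are fewer than $K^2$ errors. Otherwise let $\theta>0$ be the $K^2$-th largest of their absolute values. We have $\langle u,\nu\rangle=\sum_{k\in S}x_kc_k$, and three half-open intervals of length $2\theta$ cover $[-2\theta,2\theta]$. So (F2) gives
$$\Pr\big(|\langle u,\nu\rangle|\le2\theta\big)\le3/K.$$
Outside this event an error requires $|c_k|>\theta$, which holds for fewer than $K^2$ indices.

Thus $S\setminus A$ contains more than $K^2$ errors with probability at most $4/K$. Replacing $x'$ by $-x'$ leaves the circles unchanged and exchanges $S$ with its complement, so the same bound holds there. Adding the at most six indices of $A$ proves the lemma. ∎

*Proof of Theorem 2(a).* Suppose that the events of Lemmas 2 and 3 hold, and consider a correct guess. In any orthonormal coordinates on $W$, the three bases form invertible matrices $D_a$ with $G_{ab}=D_a^\top D_b$. Therefore
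$$G_{12}G_{32}^{-1}G_{31}=D_1^\top D_1.$$
It follows that $E_1=OD_1$ and $E_2=OD_2$ for a single orthogonal matrix $O$. Since $w_j\in W$ for $j\in I_a$, we also have $Y(p,i,j)=\langle z_g(p|_{B_i}),w_j\rangle$. Step 1 thus returns the true projected sums up to one common isometry, which does not affect (5).

By Lemma 3, $g-\tilde g$ has at most $L$ nonzero entries. Any $2L$ or fewer columns of the Vandermonde matrix $((k+1)^e)_{0\le e<2L}$ are independent, so the sums in Step 3 determine this vector. Prony's method recovers it in $O(L^3+nL)$ operations, by solving a Hankel system and testing the nodes $1,\dots,n$.

In Step 4, orthogonality gives $R(p,i,j)=\langle z_r(p|_{B_i}),z_r(\xi|_{B_j})\rangle$. This equals $p_k\xi_l\langle r_k,r_l\rangle$ if $A\cap B_i=\{k\}$ and $A\cap B_j=\{l\}$, and it is zero if either intersection is empty. So Step 4 finds every nonzero exceptional term of (5), and this candidate equals $s$.

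All candidates have degree at most two and are independent of the check probes. By (F1), some candidate different from $s$ passes the checks with probability at most $2K^6(3/4)^T\le1/K$. The total failure probability is at most $81/K\le\eta$. On success, Section V-A returns a maximizer of $s$.

The number of probes is (4). Generating the probes and forming the sketches costs $K^{O(1)}N\log N$ operations, each guess costs $K^{O(1)}N$, and the optimization costs $O(N\log N)$. ∎

### D. Proofs of Lemma 4 and Theorem 2(b)

*Proof of Lemma 4.* For a nonzero polynomial $P$ on $\mathbb R^d$, let $\gamma(P)$ be the exponent of its unique monomial of least weight $\omega\cdot\gamma$, and let $c(P)$ be the coefficient of that monomial. Then $\gamma(PQ)=\gamma(P)+\gamma(Q)$. As $t\to0$,

$$t^{-\omega\cdot\gamma(P)}P(u^\sigma)\ \longrightarrow\ c(P)\,\sigma^{\gamma(P)}v^{\gamma(P)} \tag{9}$$

in $C^1$, as a function of $v$ on a neighborhood of $[1,2]^d$.

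**Step 1: choosing $\epsilon$.** Let $\mathcal R=\mathbb R[F_1,\dots,F_m]$. Let $\Gamma\subseteq\mathbb Z^d$ be the group generated by $\{\gamma(P):0\ne P\in\mathcal R\}$, and let $\rho$ be its rank. Choose $G=(G_1,\dots,G_\rho)$ in $\mathcal R$ with linearly independent exponents $\gamma(G_i)$.

Distinct monomials in $G$ have distinct values of $\gamma$, so the $G_i$ are algebraically independent. Hence $\rho\le m<d$. The image of $\Gamma$ in $\mathbb F_2^d$ is then a proper subspace. So there is $\epsilon\ne\mathbf 1$ with $\epsilon^\gamma=1$ for all $\gamma\in\Gamma$.

**Step 2: each $F_j$ is algebraic over $\mathbb R[G]$.** Suppose not. Then the polynomials of degree at most $D$ in $(G,F_j)$ form a subspace of $\mathcal R$ of dimension $\binom{D+\rho+1}{\rho+1}$. By Gaussian elimination, $\gamma$ takes that many values on this subspace. All these values lie in $\Gamma$ and have length $O(D)$. But $\Gamma$ has only $O(D^\rho)$ such points, which is a contradiction for large $D$.

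Thus $Q_j(G,F_j)=0$ for a nonzero polynomial $Q_j$. Since the $G_i$ are independent, $Q_j$ has positive degree in its last variable, and its leading coefficient, evaluated at $G$, is a nonzero element of $\mathcal R$.

**Step 3: $G$ determines $F$ on the two boxes.** Let $\mathcal B_t$ be the union of the supports of $u^\sigma$ and $u^{\epsilon\sigma}$. Consider the finitely many derivatives of the $Q_j$ in their last variable, evaluated at $(G,F_j)$. They belong to $\mathcal R$. By (9) and the choice of $\epsilon$, for small $t$ each of them is either identically zero or has one strict sign throughout $\mathcal B_t$. In particular, the leading coefficients do not vanish on $\mathcal B_t$.

Thom's lemma [20] states that a real root of a nonzero real univariate polynomial is determined by the signs of the derivatives at that root. Two points of $\mathcal B_t$ with the same value of $G$ therefore have the same value of $F$. So $F$ is a function of $G$ on $\mathcal B_t$, and this function is continuous because $\mathcal B_t$ is compact. It remains to compare the laws of $G(u^\sigma)$ and $G(u^{\epsilon\sigma})$.

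**Step 4: the laws of $G$.** Normalize each $G_i$ as in (9). For $\sigma$ and $\epsilon\sigma$, the normalized maps converge in $C^1$ to the same monomial map of $v$. Append $d-\rho$ of the coordinates $v_i$ so that the matrix of exponents is invertible. The limit is then a diffeomorphism on the positive orthant, since it is an invertible affine map in logarithmic coordinates.

For small $t$, the augmented maps are therefore embeddings of $[1,2]^d$. The densities of their images converge almost everywhere to the same probability density. Scheffé's lemma gives convergence in total variation, and dropping the appended coordinates completes the proof. ∎

*Proof of Theorem 2(b).* Let $d=2N-1$, and suppose that $m<d$. For $u=(\tau,a_2,b_2,\dots,a_N,b_N)\in\mathbb R^d$, take

$$h_0=\tfrac12(1+\mathrm i),\qquad h_1=\tfrac12(1-\mathrm i)+\tau,\qquad h_k=a_k+\mathrm ib_k\quad(k\ge2).$$

With $x_0=1$ and $N$ fixed,

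$$s(x)=1+O(\|u\|_2^2)+\begin{cases}2\tau+2\sum_{k\ge2}x_ka_k,&x_1=1,\\2\sum_{k\ge2}x_kb_k,&x_1=-1.\end{cases}$$

Choose rationally independent weights $\omega_i\in(1,2)$, with the least weight assigned to $\tau$. Let $u=u^\sigma$ with $\sigma$ uniform. As $t\to0$, every $a_k$ and $b_k$ is $o(|\tau|)$, and $\|u\|_2^2=o(\min_i|u_i|)$. For small $t$ the optimum is therefore unique, and it is given by

$$x_1=\mathrm{sgn}\,\tau,\qquad x_k=\begin{cases}\mathrm{sgn}\,a_k,&\tau>0,\\ \mathrm{sgn}\,b_k,&\tau<0.\end{cases}$$

By compactness, for each such $t$ the gap to the second-best configuration has a positive lower bound. Multiply all the channels by one constant, depending on $t$, so that the gap exceeds $\varepsilon$. The scheme must then output the exact optimum. This rescaling does not change total variation distances.

Fix a list of $m$ probes. The measurements form a polynomial map of $u$, so Lemma 4 provides a sign vector $\epsilon$. The optima for $\sigma$ and $\epsilon\sigma$ differ for at least half of all $\sigma$. Indeed, they always differ if $\epsilon$ negates $\tau$. Otherwise $\epsilon$ negates some $a_k$ or some $b_k$, and they differ whenever $\tau>0$ or whenever $\tau<0$, respectively.

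For each such pair, Lemma 4 shows that the two error probabilities of any decoder sum to at least $1-o(1)$. The average error is therefore at least $1/4-o(1)$ as $t\to0$.

There are finitely many lists of probes, and the channel distribution does not depend on the list. The bound thus holds for randomized schemes as well. For small $t$, some channel has error probability greater than $\eta$. ∎

### E. Proof of Theorem 3

**Part (a).** The two rounds use at most $2|S|+O(\eta^{-7}\log N)$ and $n-|S|+1$ probes, respectively. Together with the cap on $|S|$ and Theorem 2(a), this gives the stated counts. Since $\mathbb Ee^{|S|}\le e^{(e-1)\beta n}$, the algorithm stops in its first step with probability at most $\eta/3$.

Put $Z=\sqrt{s_\star}$, and define
$$\phi_S(u)=\sum_{k\in S}|\langle h_k,u\rangle|,\qquad\Delta=\max_{|u|=1}|\phi_S(u)-\beta\phi(u)|.$$
Let $\epsilon_k$ be independent uniform signs. Symmetrization and the contraction inequality [23] give
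$$\mathbb E\Delta\le4\,\mathbb E\Big|\sum_{k\in S}\epsilon_kh_k\Big|\le4\|h\|_2.$$
Also $\mathbb E|w|\le\|h\|_2$. Changing the membership and sign of index $k$ changes $2\Delta+|w|$ by at most $4|h_k|$. By the bounded differences inequality, with probability at least $1-\eta/3$,

$$2\Delta+|w|\le H:=12\|h\|_2\sqrt{\log(3/\eta)}. \tag{10}$$

Assume that (10) holds, that the algorithm does not stop early, and that BEAT succeeds. This has probability at least $1-\eta$. Put $\delta=H/(\beta Z)$. By (2), it suffices to prove $s(\hat x)\ge(1-4\delta)s_\star$, and we may assume $\delta<1/4$.

*Round one.* Let $z=z_h(x)$. Since $x$ is optimal for the reduced channel, (2) gives
$$|z|=\max_{|u'|=1}\big(\phi_S(u')+|\langle w,u'\rangle|\big)\ge\beta Z-\Delta\ge\beta Z/2.$$
Let $u=z/|z|$. Then $|z|=\langle z,u\rangle\le\phi_S(u)+|\langle w,u\rangle|\le|z|$. Equality holds throughout, so $x_k\langle h_k,u\rangle=|\langle h_k,u\rangle|$ for every $k\in S$. Moreover,
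$$\beta\phi(u)\ge\phi_S(u)-\Delta\ge|z|-|w|-\Delta\ge\beta Z-H.$$

*Round two.* An entry $k\notin S$ is negated exactly when $x_k\langle h_k,u\rangle<|h_k|^2/|z|$. It can end with $\hat x_k\langle h_k,u\rangle<0$ only if $|\langle h_k,u\rangle|<|h_k|^2/|z|$. Therefore

$$|z_h(\hat x)|\ge\langle z_h(\hat x),u\rangle\ge\phi(u)-\frac{2\|h\|_2^2}{|z|}\ge(1-\delta)Z-\frac{4\|h\|_2^2}{\beta Z}\ge(1-2\delta)Z.$$

The last step uses $4\|h\|_2\le H$ and $\|h\|_2\le Z$. Squaring proves part (a).

**Part (b).** Condition on the scheme's randomness and on everything it observes, including $h_0$. Let $Q$ be the orthogonal projector onto the complement of the span of the probes and the coordinate vector $e_0$. The vector $\bar h=(I-Q)h$ is then known.

Each probe is determined by the earlier observations. By induction on the probes, the conditional law of $h$ is that of $\bar h+Qh'$, where $h'$ is a fresh standard Gaussian channel.

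Put $\theta=(1-\alpha)/4$. For $N\ge3$ we have $\mathrm{tr}\,Q\ge(1-\alpha)N\ge3\theta n$. Since $0\le Q_{kk}\le1$, at least $2\theta n$ indices have $Q_{kk}\ge\theta$. With probability $1-o(1)$ we have $\|\bar h\|_2^2\le\|h\|_2^2\le3n$. Whenever $\|\bar h\|_2^2\le3n$, at least $\theta n$ indices satisfy both

$$Q_{kk}\ge\theta\qquad\text{and}\qquad|\bar h_k|^2\le3/\theta. \tag{11}$$

Let $u$ be a unit vector with $\langle z_{\bar h}(\hat x),u\rangle=|z_{\bar h}(\hat x)|$. It is determined by the observations. Conditionally, $\langle h_k,u\rangle$ is Gaussian with mean $\langle\bar h_k,u\rangle$ and variance $Q_{kk}$, so its expected absolute value is at least $|\langle\bar h_k,u\rangle|$. For the indices in (11), compactness shows that the excess is at least some $c_1(\theta)>0$. Hence, conditionally,

$$\mathbb E\,\phi(u)\ge\sum_k|\langle\bar h_k,u\rangle|+c_1\theta n\ge|z_{\bar h}(\hat x)|+c_1\theta n.$$

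The function $\phi(u)$ is $\sqrt n$-Lipschitz in $h'$, so its conditional variance is at most $n$. Also $\mathbb E|z_h(\hat x)-z_{\bar h}(\hat x)|^2\le2n$. By Chebyshev's inequality and (2), with probability $1-o(1)$,

$$\sqrt{s_\star}\ge\phi(u)\ge\sqrt{s(\hat x)}+c_1\theta n/2.$$

Finally, $\sqrt{s_\star}\le\sqrt n\,\|h\|_2\le\sqrt3\,n$ with probability $1-o(1)$. Thus $\sqrt{s(\hat x)/s_\star}\le1-c_1\theta/(2\sqrt3)$, which proves part (b). ∎
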